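# The Closure Problem for Perceptron Learning with Incomplete Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a perceptron with $N\to\infty$ inputs, trained on a fixed set of $\alpha N$ Gaussian examples. Mace and Coolen stated without proof that no finite set of observables closes in this regime, and left open whether dynamical replica theory is exact. We answer both questions for batch learning with smooth rules. (i) Unless the rule is Hebbian, the learning curve cannot be predicted for all initial states from finitely many continuous observables. This remains so if one adds the joint field distribution, or any finite level of the hierarchy it generates, and it extends to on-line learning at small learning rates. (ii) For smooth saturating rules and the usual random initial state, the true trajectory solves the equations of dynamical replica theory if and only if the rule is Hebbian. We calculate the leading error in these equations, which is of order $t^2$ at short times, without assuming replica symmetry. For every non-Hebbian rule in this class the theory initially overestimates the rate at which the training cost falls. References are collected in a final section and auxiliary estimates in an appendix.

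## 1 Introduction

### 1.1 Learning from a Fixed Training Set

A student perceptron $w\in\mathbb R^N$ is trained to imitate a teacher $b\in\mathbb R^N$ on $p$ questions, with $p/N\to\alpha\in(0,\infty)$. The questions $a_\mu$ are the rows of a matrix $A$ with independent $\mathcal N(0,1/N)$ entries. The teacher $b$ and the usual initial student $z$ are independent standard Gaussian vectors, independent of $A$.

We write $(v,v')=v\cdot v'/N$ on $\mathbb R^N$ and $\langle f\rangle=p^{-1}\sum_\mu f_\mu$ on $\mathbb R^p$. Norms $\|\cdot\|$ and gradients refer to these normalisations, and functions act on $\mathbb R^p$ componentwise. The student and teacher fields are $u=Aw$ and $y=Ab$. The *macroscopic state* is $\omega(w)=(Q,R,P)$, where
$$Q=\|w\|^2,\qquad R=(w,b),\qquad P=\frac1p\sum_\mu\delta_{(u_\mu,y_\mu)} .$$
The generalization error $E_g$ is the angle between $w$ and $b$ divided by $\pi$, so that $\cos\pi E_g=R/\sqrt Q$ for $N\to\infty$.

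A learning rule is a function $g(u,y)$, used in one of two modes:
$$\text{On-line:}\quad w\to w+\eta\,a_\mu\,g(u_\mu,y_\mu),\qquad\qquad \text{Batch:}\quad \frac{dw}{dt}=A^Tg(Aw,y). \tag{1}$$
Each on-line step draws $\mu$ uniformly and advances the time by $\eta/p$. Batch learning is gradient descent on the *training cost* $\langle\varphi\rangle$ with $\varphi'=-g$. Primes on functions denote derivatives in $u$.

Let $\mathcal C$ be the class of functions of $(u,y)$ which, together with all their $u$-derivatives, are bounded and are continuous for $y\neq0$. We call a rule

- *smooth* if $g'\in\mathcal C$, $g$ is continuous for $y\ne0$, and $|g(0,y)|\le C(1+|y|)$;
- *saturating* if $g\in\mathcal C$ and $ug'\in\mathcal C$ (such rules are smooth);
- *Hebbian* if $g'=0$.

For example, $g=\mathrm{sgn}(y)/(1+e^{\beta u\,\mathrm{sgn}(y)})$ is saturating, and it tends to the perceptron rule as $\beta\to\infty$.

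### 1.2 Closed Laws and Equipartitioning

With fresh examples at every step, $Q$ and $R$ obey closed equations. With a fixed training set their velocities involve $P$. For batch learning the velocity of $P$ is in turn given by
$$\frac{d}{dt}\langle\varphi\rangle=\langle\varphi'\,AA^Tg\rangle , \tag{2}$$
which involves a new field $AA^Tg$.

This generates a hierarchy. A vector of *depth* $0$ is a fixed linear combination of $w$ and $b$. A vector of depth $\ell+1$ is a fixed linear combination of vectors of depth $\ell$ and of vectors $A^TF(y,Av_1,\dots,Av_r)$, with the $v_i$ of depth $\ell$. Here $F$ has at most linear growth and is Lipschitz in the fields $Av_i$, uniformly in $y$. The *observables of depth $\ell$* are the inner products of vectors of depth $\ell$ and the averages $\langle F(y,Av_1,\dots,Av_r)\rangle$. Depth $0$ thus amounts to $(Q,R,P)$.

As in [1], a set of observables is regarded as closed if their evolution does not depend on where the student lies within a sub-shell, that is, within a set on which they are constant. Dynamical replica theory assumes that $(Q,R,P)$ is closed. It then replaces the right-hand side of (2) by its uniform average over the sub-shell. This is called *equipartitioning*.

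To make the prescription precise, let $\omega_t=(Q_t,R_t,P_t)$ be the limiting macroscopic state of batch learning started from $z$. Its existence is recalled in section 2. For $\varphi$ with $\varphi'\in\mathcal C$ and $\varphi(0,y)=0$, put
$$v_{\rm true}(\varphi,t)=\frac{d}{dt}\int\varphi\,dP_t .$$
Take any neighbourhoods $\mathcal U_j$ shrinking to $\omega_t$, using the weak topology for $P$. Histograms of increasing resolution, as in [1], are an example. Average (2) uniformly over $\{w:\omega(w)\in\mathcal U_j\}$, and then over $A$ and $b$. Let $N\to\infty$ along any sequence on which these averages converge for every $j$. We denote by $v_{\rm eq}(\varphi,t)$ any limit point as $j\to\infty$.

Such values always exist. If the ordinary limits exist, as the theory assumes, they give $v_{\rm eq}$. We call the theory *exact* if $v_{\rm eq}=v_{\rm true}$ for all $\varphi$ and $t$.

### 1.3 A Preview

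Our first result classifies the smooth rules that admit closure.

**Theorem 1.** *Let $g$ be smooth and $0<\alpha<\infty$, and consider batch learning.*

*(a) If $g$ is Hebbian, the three observables $Q$, $R$ and $\langle ug\rangle$ obey closed equations for $N\to\infty$.*

*(b) If $g$ is not Hebbian, then for all integers $m,\ell\ge0$ and all $\tau,\varepsilon>0$ there is $c>0$ with the following property. Let $\Omega_N:\mathbb R^N\to\mathbb R^m$ be any continuous maps, which may depend on $A$ and $b$. There are initial states $w^\pm$ such that, with probability tending to one,*
$$\|w^\pm-z\|\le\varepsilon,\qquad \Omega_N(w^+)=\Omega_N(w^-),\qquad \max_{t\le\tau}|E_g(t;w^+)-E_g(t;w^-)|\ge c .$$
*Moreover, for each observable of depth $\ell$, the difference between its values at $w^+$ and $w^-$ tends to zero in probability. The same conclusions hold for the mean error of on-line learning if $\eta\le\eta_0$, where $\eta_0>0$ depends only on $g,\alpha,m,\ell,\tau,\varepsilon$.*

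The states $w^\pm$ are specially prepared. Equipartitioning could therefore still give the right answer along the ordinary trajectory, which is where it is used. Our second result decides this.

**Theorem 2.** *Let $g$ be saturating and $0<\alpha<\infty$, and consider batch learning from $w(0)=z$. Let $\mathbb E$ average over independent standard Gaussians $u,y$, and put*
$$\bar g(y)=\mathbb E[g\,|\,y],\qquad \tilde g=g+ug'-g'' .$$
*Then, as $t\downarrow0$,*
$$v_{\rm eq}-v_{\rm true}=\frac{\alpha t^2}{2}\Big\{\mathbb E[\varphi'\tilde g]\,\mathbb E[g^2]+\mathbb E[\varphi'g]\,\mathbb E[g\tilde g]-2\,\mathbb E[\varphi'\bar g]\,\mathbb E[\bar g^2]\Big\}+o(t^2), \tag{3}$$
*uniformly in the choices made in defining $v_{\rm eq}$. For the training cost this reads*
$$v_{\rm eq}-v_{\rm true}=-\alpha t^2\Big\{(\mathbb E g^2)^2-(\mathbb E\bar g^2)^2+\mathbb E g^2\;\mathbb E g'^2\Big\}+o(t^2). \tag{4}$$
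*If $g$ is not Hebbian, (4) is strictly negative for all sufficiently small $t>0$. If $g$ is Hebbian, $v_{\rm eq}=v_{\rm true}$ for all $\varphi$ and $t$.*

Section 2 describes the limit $N\to\infty$, and sections 3 and 4 prove the two theorems. The questions are Gaussian throughout, whereas those of [1] are binary. The perceptron and AdaTron rules are not smooth, and for them we show only that $(Q,R,P)$ is not closed.

## 2 The Limit of Large Systems

### 2.1 A Hilbert Space for the Weights

Let $\mathcal H_0$ be a plane with orthonormal basis $b,z$. Given $\mathcal H_n$, let $W$ be a centred Gaussian process on it with $\mathbb E\,W(h)W(h')=(h,h')$, extending the process on $\mathcal H_{n-1}$. Let $\mathcal L_{n+1}$ be the space of square-integrable functions of $W(\mathcal H_n)$, and put
$$\mathcal H_{n+1}=\mathcal H_0\oplus\Xi\mathcal L_{n+1},\qquad (\Xi f_1,\Xi f_2)=\alpha\,\mathbb E[f_1f_2] .$$
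Thus $\Xi\mathcal L_{n+1}$ is a rescaled copy of $\mathcal L_{n+1}$. Both sequences of spaces increase, and we call their completed unions $\mathcal H$ and $\mathcal L$. Define bounded operators between them by
$$Ah=W(h)+f\quad\text{for }h\in\mathcal H_0+\Xi f,\qquad\quad A^Tf=\Xi f+\alpha W^*f, \tag{5}$$
where $(W^*f,h)=\mathbb E[fW(h)]$. Then $A\mathcal H_n\subset\mathcal L_{n+1}$ and $A^T\mathcal L_n\subset\mathcal H_n$.

A *computation* starts from $b,z$ and applies finitely many operations of three kinds: fixed linear combinations, multiplications by $A$ or $A^T$, and fixed polynomially bounded functions acting componentwise on vectors in $\mathbb R^p$. We use the following known result. It is the master theorem of [11], specialised to computations that are linear on $\mathbb R^N$.

**State evolution.** *In any computation, the inner products of the vectors in $\mathbb R^N$, and the averages $\langle\cdot\rangle$ of polynomially bounded functions of the vectors in $\mathbb R^p$, converge in probability. The limits are obtained by doing the same computation with (5) and replacing $\langle\cdot\rangle$ by $\mathbb E$.*

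The operator norm of the matrix $A$ is bounded with probability tending to one. For a smooth rule the batch equation is therefore Lipschitz, uniformly in $N$, and so is the equation $dh/dt=A^Tg(Ah,y)$ in $\mathcal H$. Their Euler approximations are computations. It follows that, from any computed initial state, $(Q,R,P)$ and the velocities (2) converge to their counterparts in $\mathcal H$, uniformly on bounded time intervals.

### 2.2 An Example: the Perceptron and AdaTron Rules

Define orthonormal vectors by $z_0=z$ and $z_{j+1}=\alpha^{-1/2}\,\Xi W(z_j)$. By (5) they can be computed. The two students $h^\pm=z_0\pm z_2$ have $Q=2$ and $R=0$. Their fields
$$u=W(z_0)\pm\big(W(z_2)+\alpha^{-1/2}W(z_1)\big)$$
are Gaussian with variance $2+1/\alpha$ and are independent of $y$. So the two students have the same $(Q,R,P)$. However,
$$A^Tu=\alpha z_0+\sqrt\alpha\,z_1\pm\big(\sqrt\alpha\,z_1+(1+\alpha)z_2+\sqrt\alpha\,z_3\big),$$
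and the two values of $\|A^Tu\|^2$ differ by $4\alpha$. By Gaussian regression, the instantaneous drift of $\langle u^2\rangle$ is
$$2\,\mathbb E[g\,AA^Tu]=\frac{2\,\mathbb E[ug]}{\alpha\,\mathbb E[u^2]}\,\|A^Tu\|^2 .$$
On-line learning adds $\eta(1+\alpha)\mathbb E g^2$, which is the same for both students.

Let $\theta$ be the step function. Then $\mathbb E[ug]<0$ for the perceptron rule $g=\mathrm{sgn}(y)\theta(-uy)$ and for the AdaTron rule $g=-u\,\theta(-uy)$. For these rules the drift of $P$ is thus not a function of $(Q,R,P)$, in either mode and at any learning rate.

## 3 Closure: Arbitrary Observables and Finite Depth

We now construct perturbations that change the learning curve but whose sign is invisible at depth $\ell$. In sections 3.1–3.3 the rule is smooth and not Hebbian. We write $u=W(z)$ and $y=W(b)$, and $g,g',g''$ are evaluated at these fields.

### 3.1 Chains

For polynomially bounded functions $D_i(u,y)$ define the *chains*
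$$[D_1]=\Xi D_1,\qquad [D_1,\dots,D_{n+1}]=\Xi\big(D_{n+1}W([D_1,\dots,D_n])\big).$$
A chain $e$ of length $n$ lies in $\mathcal H_n$ and is orthogonal to $\mathcal H_{n-1}$. This follows by induction, since $e\perp\mathcal H_{n-1}$ makes $W(e)$ independent of $\mathcal L_n$. The same independence gives
$$\big([D_1,\dots,D_n],[F_1,\dots,F_n]\big)=\alpha^n\prod_i\mathbb E[D_iF_i]. \tag{6}$$
Linear combinations of chains of length $n$ can therefore be treated as tensors in $\mathcal L_1^{\otimes n}$. Chains can be computed, by (5) and the identity $W^*(DW(e))=\mathbb E[D]\,e$.

### 3.2 The Response of the Generalization Error

Let $h(t)$ be the batch trajectory in $\mathcal H$ started from $z$, and let $h_j$ be its formal $j$-th derivative at $t=0$. The $h_j$ are computed vectors, so the fields $Ah_j$ have all moments. The Taylor polynomial of degree $n$ therefore solves the batch equation up to $O(t^n)$. By Gronwall's inequality, $\sum_jh_jt^j/j!$ is an asymptotic expansion of $h(t)$.

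Now start from $z+se$, with $e$ a computed vector. By dominated convergence and Gronwall's inequality the trajectory is differentiable at $s=0$, uniformly on bounded time intervals. Its derivative is $M(t)e$, where $M(0)=1$ and
$$\frac{d}{dt}M(t)e=A^T\big(g'(Ah(t),y)\,AM(t)e\big).$$
Let $G_i$ be the formal $i$-th time derivative of $g'(Ah(t),y)$ at $0$, and let $K_i=A^TG_iA$. These operators act symmetrically on computed vectors. The same Taylor argument expands $M(t)e$ as $\sum_nM_ne\,t^n/n!$, with
$$M_0=1,\qquad M_n=\sum_{i=0}^{n-1}\binom{n-1}{i}K_iM_{n-1-i}. \tag{7}$$
Here one uses that $g'$ is bounded and Lipschitz, so that an error $O(t^{2n})$ in $h(t)$ changes $g'(Ah(t),y)$ by $O(t^n)$ in $L^4$.

The derivative of $\cos\pi E_g$ with respect to $s$ is
$$\rho_e(t)=Q_t^{-1/2}\Big(b-\frac{R_t}{Q_t}h(t),\;M(t)e\Big). \tag{8}$$

**Lemma 1.** *For every $n\ge2$, with at most one exception, there is a chain $e$ of length $n$ with $\rho_e(t)=c_nt^n+O(t^{n+1})$ and $c_n\neq0$.*

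*Proof.* Induction with (5) gives $h_j\in\mathcal H_j$ and $G_i\in\mathcal L_{i+1}$. More precisely, for $i\geq 1$,
$$h_i\equiv[g,g',\dots,g']\pmod{\mathcal H_{i-1}},\qquad G_i\equiv g''\,W(h_i)\pmod{\mathcal L_i}.$$
Thus $K_i$ takes computed vectors in $\mathcal H_j$ into $\mathcal H_{\max(i,j)+1}$. For $j\ge1$, the operator $K_0$ appends $g'$ to a chain of length $j$, modulo $\mathcal H_j$. Hence $M_r^T$ takes computed vectors in $\mathcal H_j$ into $\mathcal H_{j+r}$, and for $j\ge1$ it agrees with $K_0^r$ modulo $\mathcal H_{j+r-1}$.

Transposing (7), we find $M_n^Tb\equiv\Theta_n$ modulo $\mathcal H_{n-1}$, where
$$\Theta_n=[yg',g',\dots,g']+\sum_{i=1}^{n-1}\binom{n-1}{i}[g,g',\dots,g',yg'',g',\dots,g'] .$$
In the $i$-th term, $yg''$ occupies position $i+1$.

Since $R_0=0$, the coefficient of $t^j$ in $(R_t/Q_t)h(t)$ lies in $\mathcal H_{j-1}$. For a chain $e$ of length $n$, this part of (8) therefore contributes nothing up to order $t^n$, and
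$$\rho_e(t)=(\Theta_n,e)\,\frac{t^n}{n!}+O(t^{n+1}).$$

It remains to show that $\Theta_n\ne0$. The functions $g$, $g'$ and $yg'$ are non-zero. If $yg''$ is not a multiple of $g'$, project the last tensor factor orthogonally to $g'$. Only the term $i=n-1$ survives, and it is non-zero. If $yg''=\lambda g'$, then
$$\Theta_n=[\,yg'+\lambda(2^{n-1}-1)g,\;g',\dots,g'\,],$$
which vanishes for at most one $n$. $\square$

### 3.3 A Symmetry of Long Chains

**Lemma 2.** *If $e$ is a linear combination of chains of lengths at least $n=2\ell+2$, then $z+e$ and $z-e$ have the same observables of depth $\ell$.*

*Proof.* Let $\mathcal E_i$ be the span of the initial segments of length $i$ of these chains. We first show that vectors of depth $\ell$ are orthogonal to $\mathcal E_{\ell+1}$.

Put $\mathcal M_0=\mathcal H_0+\sum_{i\ge n}\mathcal E_i$. For $j\le\ell$, let $\mathcal N_j$ be the space of square-integrable functions of $W(\mathcal M_j+\mathcal E_{n-j-1})$. Let $\mathcal M_{j+1}$ be the closure of $\mathcal M_j+\mathcal E_{n-j-1}+\Xi\mathcal N_j$. By (5) we have $A\mathcal M_j\subset\mathcal N_j$ and $A^T\mathcal N_j\subset\mathcal M_{j+1}$. So the vectors of depth $j$ formed from $z+e$ lie in $\mathcal M_j$.

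We claim that $\mathcal M_j\perp\mathcal E_i$ for $j<i<n-j$. This is clear for $j=0$. For the inductive step let $j+1<i<n-j-1$. A segment of length $i$ has the form $\Xi(DW(e'))$ with $e'\in\mathcal E_{i-1}$, and $e'$ is orthogonal to $\mathcal M_j+\mathcal E_{n-j-1}$. Hence $W(e')$ is independent of $\mathcal N_j$, which contains $D$, and the segment is orthogonal to $\Xi\mathcal N_j$. This proves the claim. In particular $\mathcal M_\ell\perp\mathcal E_{\ell+1}$.

Let $\sigma$ be the reflection of $\mathcal L$ that negates $\Xi^{-1}\mathcal E_{\ell+1}$ and fixes its orthogonal complement. It preserves every $\mathcal L_i$. Define maps $U$ on $\mathcal H$ and $\Gamma$ on $\mathcal L$, level by level, by
$$U|_{\mathcal H_0}=1,\qquad \Gamma F(W(v_1),\dots,W(v_r))=F(W(Uv_1),\dots,W(Uv_r)),\qquad U\Xi f=\Xi\Gamma\sigma f .$$
Then $U$ is orthogonal and $\Gamma$ preserves joint distributions. The map $U$ fixes $\mathcal H_\ell$ and negates $\mathcal E_i$ for every $i>\ell$. So $U(z+e)=z-e$. Finally, (5) gives
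$$AUh=\Gamma Ah\quad\text{if }h\perp\mathcal E_{\ell+1},\qquad\quad A^T\Gamma f=UA^Tf\quad\text{if }\Xi f\perp\mathcal E_{\ell+1}.$$
By the claim, these conditions hold at every step in the evaluation of an observable of depth $\ell$. The maps $U$ and $\Gamma$ thus carry its evaluation at $z+e$ to its evaluation at $z-e$. $\square$

### 3.4 Proof of Theorem 1

For a Hebbian rule the vector $A^Tg$ does not depend on $w$. In the limit we obtain
$$\frac{dQ}{dt}=2\alpha\langle ug\rangle,\qquad \frac{dR}{dt}=\alpha\,\mathbb E[yg],\qquad \frac{d}{dt}\langle ug\rangle=\mathbb E g^2+\alpha(\mathbb E[yg])^2 ,$$
which proves (a).

For (b), decrease $\tau$ if necessary so that $Q_t\ge1/2$ on $[0,\tau]$. Take chains $e_0,\dots,e_m$ from Lemma 1, with distinct lengths of at least $2\ell+2$. Consider the initial states $z+\sum_is_ie_i$ with $s\in\mathbb R^{m+1}$.

The functions $\rho_{e_i}$ vanish to different orders at $0$, so they are linearly independent on $[0,\tau]$. The trajectories are Lipschitz in $s$, so their directional derivatives give
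$$\cos\pi E_g(t;s)-\cos\pi E_g(t;-s)=2\sum_is_i\rho_{e_i}(t)+o(|s|)$$
uniformly on $[0,\tau]$. On a sufficiently small sphere $|s|=r$, antipodal learning curves are therefore separated by a fixed positive distance. By Lemma 2, antipodal states have the same observables of depth $\ell$.

Now compute the same initial states at finite $N$. Learning curves and observables converge uniformly in $s$, since they are uniformly Lipschitz in $s$. The map $\Omega_N$ induces a continuous map from the $m$-dimensional sphere $|s|=r$ to $\mathbb R^m$. By the Borsuk–Ulam theorem it takes the same value at two antipodal points. These are $w^\pm$.

An on-line step is an Euler step of the batch equation plus a martingale increment of mean square norm $O(\eta^2/N)$. There are $O(N/\eta)$ steps before time $\tau$. Gronwall's inequality bounds the mean square distance from the batch trajectory by $O(\eta)$, so the separation persists for small $\eta$. $\square$

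All depths together do determine the learning curve. The $\ell$-th Picard iterate of the batch equation is a limit of vectors of depth $\ell$. For bounded initial states and times, it lies within $C(Ct)^{\ell+1}/(\ell+1)!$ of $w(t)$.

## 4 Equipartitioning: the Ordinary Trajectory

The rule is now saturating. We compare two formulae for integration by parts, one for the true distribution of the student and one for the sub-shell. The second requires care, because the sub-shell is defined by infinitely many constraints.

Constants $c,C$ depend only on $\alpha$, $g$ and the test functions, and $t$ is small. We drop terms that vanish as $N\to\infty$ uniformly for bounded $\|w\|$. In particular we put $p/N=\alpha$ and $|a_\mu|=\|b\|=1$.

### 4.1 The True Distribution

For $\psi,f\in\mathcal C$ and a vector field $V$ on $\mathbb R^N$, put
$$X[\psi,f]=(A^T\psi,A^Tf),\qquad \delta V=(w,V)-N^{-1}\operatorname{div}V .$$
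The function $X[\psi,f]$ is bounded and Lipschitz in $w$. The velocity (2) equals $X[\varphi',g]/\alpha$.

Let $\gamma$ be the law of $z$, let $\Phi_t$ be the batch flow, and let $\pi_t$ be the law of $\Phi_tz$ given $A$ and $b$. The function $Y=\delta(A^Tg)=\alpha\langle ug-g'\rangle$ has gradient $A^T\tilde g$. Its derivative along the flow is therefore $X[\tilde g,g]$. Liouville's formula gives
$$\frac1N\log\frac{d\pi_t}{d\gamma}=\int_0^tY\circ\Phi_{-s}\,ds=tY-t^2Z_t,\qquad Z_t=\frac1{t^2}\int_0^t(t-s)\,X[\tilde g,g]\circ\Phi_{-s}\,ds. \tag{9}$$
The function $Z_t$ is $C$-Lipschitz. Since $Y(z)\to0$ and $\|\Phi_sz-z\|\le Cs$, the left side of (9) is at most $Ct^2$ with $\pi_t$-probability tending to one.

Define
$$\mathcal I(V)=\delta V-t\,(V,A^T\tilde g).$$
Gaussian integration by parts gives our first formula:
$$\pi_t[\mathcal I(V)]=-t^2\,\pi_t[(V,\nabla Z_t)]. \tag{10}$$
Taking $V=A^T\chi$ in (10) yields a bound on the Fisher information of $P_t$:
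$$\Big|\int\chi'\,dP_t\Big|\le C\|\chi\|_{L^2(P_t)}\qquad\text{for }\chi\in C_c^\infty(\mathbb R^2). \tag{11}$$

### 4.2 Cells and Their Entropy

Fix $t$ and the sequence of sizes that defines $v_{\rm eq}$. Choose a countable base of open sets $\mathcal U$ of macroscopic states. By compactness and Skorokhod's representation, we can pass to a subsequence and couple the pairs $(A,b)$ so that all the numbers $N^{-1}\log\gamma\{\omega(w)\in\mathcal U\}$ converge almost surely in $[-\infty,0]$. Further thinning makes the countably many limits in probability that we use almost sure. We fix such a realisation and define
$$I(\omega)=\sup_{\mathcal U\ni\omega}\ \lim_N\ -\frac1N\log\gamma\{\omega(w)\in\mathcal U\}.$$
This function is lower semicontinuous. Gaussian tails and the bound on $A$ show that its sublevel sets are compact, and that $(Q,R)$ is near $(1,0)$ when $I$ is small. If $I(\omega)<\infty$, the $y$-marginal of $P$ is standard Gaussian.

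A *cell at $\omega$* is a sequence of sets $S_N$, along some subsequence, on which $\omega(w)\to\omega$ uniformly and for which the *rate* $\iota=-\lim N^{-1}\log\gamma(S_N)$ exists. Always $\iota\ge I(\omega)$. We call the cell *full* if $\iota=I(\omega)$. Slowly shrinking sub-shells give a full cell whenever $I(\omega)<\infty$.

By the pigeonhole principle and diagonalisation, we can refine a cell, without changing its rate, so that countably many bounded quantities and tight empirical distributions converge uniformly on it. We do this tacitly, and call the limits their *values on the cell*.

Let $\mathcal D\subset\mathcal C$ be a countable rational vector space. We require it to contain a $C^1$-dense subset of $C_c^\infty(\mathbb R^2)$ and the finitely many specific functions of class $\mathcal C$ used below. Let $\Pi$ be the projection orthogonal to $w$ and $b$, and put $\Sigma=A\Pi A^T$. By item I of the appendix, a cell of small rate $\iota$ has an absolutely continuous $P$. It can also be refined so that, for all $\chi,f,D\in\mathcal D$,
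$$|\langle\chi\,(\Sigma-1)f\rangle|\le C\sqrt\iota\,\|\chi\|\|f\|, \tag{12}$$
$$\big|\big\langle\chi\,\big(\Sigma D(\Sigma-1)-\alpha\langle D\rangle\Sigma\big)f\big\rangle\big|\le C\sqrt\iota\,\|\chi\|\|f\|\sup|D| . \tag{13}$$
Here $D$ acts as a diagonal matrix. The same bounds hold with $\iota=Ct^2$ with $\pi_t$-probability tending to one.

We call $V=c_1w+c_2b+A^T\chi$, with $\chi\in\mathcal D$, a *normal field*. These fields are gradients of the observables that define the sub-shell. By (12), $\|\Pi V\|^2\ge\alpha\|\chi\|^2/2$ on a cell of small rate. Since $w$ and $b$ are nearly orthonormal there,
$$c\,(|c_1|+|c_2|+\|\chi\|)\le\|V\|\le C\,(|c_1|+|c_2|+\|\chi\|). \tag{14}$$

**Lemma 3.** *We have $I(\omega_t)\le Ct^2$. If $S_N$ is a full cell at $\omega_t$, then $\Phi_tz$ lies within $Ct^2$ of $S_N$ with probability tending to one. For Hebbian rules this distance tends to zero, for every $t$.*

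*Proof.* The measure $\pi_t$ is a Lipschitz image of $\gamma$, so $Z_t$ concentrates under it at some value $Z^\pi$. The value of $Y$ is fixed by $\omega_t$. By (9), the typical sets of $\pi_t$ form a cell at $\omega_t$ of rate $tY-t^2Z^\pi$. Hence
$$I(\omega_t)\le tY-t^2Z^\pi\le Ct^2 .$$

Let $Z^S$ be the value of $Z_t$ on the full cell. Again by (9),
$$\kappa:=-\lim N^{-1}\log\pi_t(S_N)=I(\omega_t)-tY+t^2Z^S\le t^2(Z^S-Z^\pi).$$
Gaussian concentration puts a typical point of $\pi_t$ asymptotically within $C\sqrt\kappa$ of $S_N$. Since $Z_t$ is Lipschitz, $\kappa\le Ct^2\sqrt\kappa$, and so $\sqrt\kappa\le Ct^2$. For a Hebbian rule $Z_t$ is constant, so $\kappa=0$ at every $t$. $\square$

### 4.3 Stability of the Entropy

For states with the same $y$-marginal, define
$$d(\omega,\hat\omega)^2=(Q-\hat Q)^2+(R-\hat R)^2+\alpha\inf\mathbb E(u-\hat u)^2 .$$
The infimum is over triples with $(u,y)\sim P$ and $(\hat u,y)\sim\hat P$. By tightness, $d$ is lower semicontinuous.

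Call a $C^1$ vector field $V$ *tame* if its Lipschitz constant and $\|V(0)\|$ are bounded uniformly in $N$. For small $s$, the map $w\mapsto w+sV$ is injective, with logarithmic Jacobian $s\operatorname{div}V+O(Ns^2)$. It sends a full cell at $\omega$ to a cell at
$$\omega^s=\Big(Q+2s(w,V)+s^2\|V\|^2,\ \ R+s(b,V),\ \ \mathrm{Law}(u+s\xi,y)\Big).$$
Here $(u,y,\xi)$ has the limiting empirical law of $(Aw,y,AV)$. A change of variables gives
$$I(\omega^s)\le I(\omega)+s\,\delta V+O(s^2). \tag{15}$$

The next lemma takes the place of a bound on infinitely many Lagrange multipliers.

**Lemma 4.** *There is a constant $\Lambda$ such that, for all small $t$ and all $\omega$ with $I(\omega)<\infty$,*
$$I(\omega_t)\le I(\omega)+\Lambda\,d(\omega,\omega_t).$$

*Proof.* Let $\omega=(Q,R,P)$ minimise the right-hand side, and suppose that $d:=d(\omega,\omega_t)>0$. We have $I(\omega)\le I(\omega_t)\le Ct^2$. So $P$ and $P_t$ are absolutely continuous, and (14) holds on a full cell at $\omega$.

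The optimal coupling is $\hat u=T(u,y)$, with $T$ non-decreasing in $u$. By (11) and item III of the appendix, there are $\chi\in\mathcal D$ arbitrarily close to $T-u$ in $L^2(P)$ that satisfy $\int\chi'\,dP\ge-Cd$. Move the cell along the normal field
$$V=2(Q_t-Q)\,w+(R_t-R)\,b+A^T\chi .$$
By (14), $cd\le\|V\|\le Cd$. Therefore
$$\delta V=(w,V)-2(Q_t-Q)-\alpha\int\chi'\,dP\le Cd .$$
On the other hand, coupling $u+s\xi$ with $T(u,y)$ gives
$$d(\omega^s,\omega_t)^2\le d^2-2s\Big\{2(Q_t-Q)(w,V)+(R_t-R)(b,V)+\alpha\,\mathbb E[(T-u)\xi]\Big\}+O(s^2).$$
If $T-u$ is replaced by $\chi$, the expression in braces equals $\|V\|^2$. For $\chi$ close enough to $T-u$, it is thus at least $cd^2$.

Together with (15), this shows that for small $s>0$ the minimised quantity changes by at most $s(C-c\Lambda)d+O(s^2)$. The constants $c$ and $C$ do not depend on $\Lambda$. Choosing $\Lambda>C/c$ gives a contradiction. $\square$

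### 4.4 Integration by Parts in the Sub-Shell

On a full cell at $\omega_t$, define the size of the normal component of $V$ by
$$\|V\|_{\rm n}=\sup\{(V,V'):V'\text{ normal},\ \|V'\|\le1\},$$
with all inner products evaluated on the cell. Our second formula is the following.

**Lemma 5.** *On a full cell at $\omega_t$, every tame field satisfies*
$$|\mathcal I(V)|\le Ct^2\,\|V\|_{\rm n}, \tag{16}$$
*with $C$ independent of $V$.*

*Proof.* Apply (15) and Lemma 4 with both signs of $s$. This gives
$$|\delta V|\le\Lambda\limsup_{s\to0}\,d(\omega^s,\omega_t)/|s| .$$
By item IV of the appendix, the part $\xi-\mathbb E[\xi|u,y]$ of the displacement contributes only $o(s)$ to $d$. Hence
$$|\delta V|\le C\big(|(w,V)|+|(b,V)|+\|\mathbb E[\xi|u,y]\|_{L^2}\big)\le C\|V\|_{\rm n}.$$
The last step uses $\alpha\,\mathbb E[\chi\xi]=(A^T\chi,V)$. Since $A^T\tilde g$ is normal, we obtain
$$|\mathcal I(V)|\le C\|V\|_{\rm n}. \tag{17}$$

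Next let $V'=c_1w+c_2b+A^T\chi$ be normal. Apart from the single term $-\alpha t\langle\chi\Sigma\tilde g\rangle$, the quantity $\mathcal I(V')$ is a function of the macroscopic state. It therefore has the same limit on the cell as under $\pi_t$. By (12), the two values of the exceptional term differ by at most $Ct^2\|\chi\|$. Equations (10) and (14) now give
$$|\mathcal I(V')|\le Ct^2\|V'\|. \tag{18}$$

Finally, orthogonal projection in the limiting inner product provides normal fields $V'_j$ with $\|V-V'_j\|_{\rm n}\to0$ and $\|V'_j\|\to\|V\|_{\rm n}$. Apply (17) to $V-V_j'$ and (18) to $V_j'$. $\square$

### 4.5 Proof of Theorem 2

Fix a full cell at $\omega_t$. Let $\Delta$ denote the value of a quantity on the cell minus its limiting mean under $\pi_t$. From here on, $o(\cdot)$ and $O(\cdot)$ refer to $t\to0$ after $N\to\infty$. They are uniform over cells and realisations.

Take $\psi,f\in\mathcal C$ with $\mathbb E[\psi|y]=0$. Stein's equation $uD-D'=\psi$ has the solution
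$$D(u,y)=\int_0^1\mathbb E_x\,\psi'\big(ru+\sqrt{1-r^2}\,x,\;y\big)\,dr\in\mathcal C,$$
where $x$ is standard Gaussian. Define
$$f^\circ=A^Tf-\alpha\mathbb E[uf]\,w-\alpha\mathbb E[yf]\,b,\qquad \zeta=Af^\circ-f,\qquad V=A^T(D\zeta)-\alpha\mathbb E[D]\,f^\circ .$$
The expectations here are constants, calculated for independent standard Gaussians. At $w=z$, these three vectors are computations whose limits are $[f]$, $W([f])$ and $[f,D]$.

**Step 1: the divergence of $V$.** Differentiation gives
$$\delta\big(A^T(D\zeta)\big)=\alpha\langle(uD-D')\zeta\rangle-N^{-1}\operatorname{tr}\big(A^TD\,\partial\zeta/\partial w\big).$$
By item II of the appendix, the trace is a function of $P$. The quantities $\delta f^\circ$ and $\alpha\langle\psi\zeta\rangle-X[\psi,f]$ are also functions of the macroscopic state. All averages involved have integrands of at most linear growth, so they converge on cells. Thus
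$$\Delta\,\delta V=\Delta X[\psi,f]. \tag{19}$$

**Step 2: comparison of nearby students.** Take a typical $z$ and put $\hat w=\Phi_tz$. By Lemma 3 there is a point $w$ in the cell with $\|w-\hat w\|\le Ct^2$. Both points are within $Ct$ of $z$.

Put $\tilde\zeta=AA^T\tilde g$. At both points, $\zeta$ and $\tilde\zeta$ differ by $O(t)$ in norm from their values at $z$. The values at $z$ have bounded empirical fourth moments. For bounded vectors $F\in\mathbb R^p$ we have $\langle F^4\rangle^{1/4}\le C\|F\|^{1/2}$. By Hölder's inequality, $V$ is therefore within $O(\sqrt t)$ of $V(z)$ at every point at distance $O(t)$ from $z$. The same holds for
$$\nabla X[\tilde g,g]=A^T(\tilde g'\,AA^Tg)+A^T(g'\,AA^T\tilde g). \tag{20}$$

We also have
$$\Delta(V,A^T\tilde g)=O(t^2). \tag{21}$$
Indeed, the only term that is not Lipschitz is $\alpha\langle D\zeta\tilde\zeta\rangle$. Changing $\zeta$ and $\tilde\zeta$ from $w$ to $\hat w$ costs $O(t^2)$. The change in $D$ is $O(t^2)$ in $L^2$, $O(t)$ in $L^4$ and $O(1)$ in $L^\infty$. Write each of $\zeta(\hat w)$ and $\tilde\zeta(\hat w)$ as its value at $z$ plus a remainder of norm $O(t)$. Hölder's inequality then bounds each of the four resulting terms by $O(t^2)$. Averaging over $z$ proves (21).

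**Step 3: $V$ is almost tangent to the sub-shell.** By Step 2, and because $[f,D]\perp\mathcal H_0$, both $(V,w)$ and $(V,b)$ are $o(1)$ on the cell. Since $\omega_t\to\omega_0$, we may replace $f^\circ$ by $\Pi A^Tf$ and $\mathbb E[D]$ by $\langle D\rangle$, changing $V$ by $o(1)$. This turns $A\Pi V$ into
$$\big(\Sigma D(\Sigma-1)-\alpha\langle D\rangle\Sigma\big)f .$$
By (13), $(V,\Pi A^T\chi)=o(1)\|\chi\|$ uniformly in $\chi$. With (14), this gives $\|V\|_{\rm n}=o(1)$.

**Step 4: truncation.** The field $V$ need not be tame. Let $\theta_L$ be smooth, bounded, $1$-Lipschitz and equal to the identity on $[-L,L]$. Replacing $\zeta$ by $\theta_L(\zeta)$ gives a tame field $V_L$.

At most a fraction $C/L^2$ of the components of $\zeta$ is altered. Since $uD$ is bounded, the formula in Step 1 shows that $\delta V_L\to\delta V$ as $L\to\infty$. By Step 2, the restrictions of $\zeta$ and $\tilde\zeta$ to the altered components have norms at most $Ct+CL^{-1/2}$. Hence
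$$\limsup_{L\to\infty}\|V-V_L\|\le Ct,\qquad \limsup_{L\to\infty}|(V-V_L,A^T\tilde g)|\le Ct^2 .$$
Apply Lemma 5 to $V_L$ and let $L\to\infty$. By Step 3, $\mathcal I(V)=o(t^2)$ on the cell.

**Step 5: evaluation.** Combine Step 4 with (10), (19) and (21):
$$\Delta X[\psi,f]=t^2\lim_N\pi_t[(V,\nabla Z_t)]+o(t^2).$$
For $s\le t$, the derivative of $\Phi_{-s}$ is $1+O(t)$ in operator norm. By (9) and Step 2, the limit above is thus $\frac12(V,\nabla X[\tilde g,g])$ evaluated at $z$, up to $o(1)$. At $z$, the vector (20) has the limit $[g,\tilde g']+[\tilde g,g']$ modulo $\mathcal H_1$. Using (6) and the identity $\mathbb E[DF']=\mathbb E[\psi F]$, we find
$$\Delta X[\psi,f]=\frac{\alpha^2t^2}{2}\Big\{\mathbb E[\psi\tilde g]\,\mathbb E[fg]+\mathbb E[\psi g]\,\mathbb E[f\tilde g]\Big\}+o(t^2). \tag{22}$$

For a general $\psi=\varphi'$, put $\bar\psi=\mathbb E[\psi|y]$ and split
$$X[\psi,g]=X[\psi-\bar\psi,g]+X[g-\bar g,\bar\psi]+X[\bar\psi,\bar g].$$
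The last term does not depend on $w$. Apply (22) to the other two, and use $\mathbb E[\tilde g|y]=\bar g$. The result is that $\Delta X[\varphi',g]/\alpha$ equals the right-hand side of (3) on every full cell. The remainder is bounded by a deterministic function $r(t)=o(t^2)$.

**Step 6: from cells to sub-shell averages.** Suppose that the uniform averages over $\{\omega(w)\in\mathcal U_j\}$ violated this bound by a fixed margin, for infinitely many $j$ and arbitrarily large $N$. Since $X$ is bounded, a fixed fraction of the volume of each such sub-shell would violate it by half that margin.

The $\gamma$-measure of each sub-shell is at least $e^{-NI(\omega_t)-o(N)}$. The logarithm of the density of $\gamma$ varies over it by at most $N\epsilon_j$, where $\epsilon_j\to0$. The violating subsets would therefore yield a full cell at $\omega_t$, which contradicts Step 5.

The bound thus holds almost surely for the sub-shell averages. Since $|X|$ is at most a constant times the squared operator norm of $A$, Fatou's lemma extends it to their expectations. This proves (3).

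Equation (4) follows from $\mathbb E[g\tilde g]=\mathbb Eg^2+\mathbb Eg'^2$, and its sign follows from Jensen's inequality. For a Hebbian rule, Lemma 3 gives $\Delta X=0$ at every $t$, and Step 6 gives $v_{\rm eq}=v_{\rm true}$. $\square$

### 4.6 Summary in a Table

All entries concern Gaussian questions and any $0<\alpha<\infty$.

| Rule | Closure | Dynamical replica theory (batch, random start) |
|---|---|---|
| Smooth, Hebbian | Three observables suffice (batch) | Exact, for bounded $g$ |
| Smooth, not Hebbian | Fails for any finite set of continuous observables plus any finite depth (batch, or on-line with small $\eta$) | Error (3), for saturating $g$ |
| Perceptron, AdaTron | Drift of $P$ is not determined by $(Q,R,P)$ (both modes) | Not decided here |

## 5 Bibliographical Notes

Both questions come from section 5 of Mace and Coolen [1]. Their assertion about finite sets of observables needs the Hebbian exception. The solvability of that case is well known [2, 3], and we claim no novelty for the Hebbian halves of our theorems.

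The version of dynamical replica theory based on a field distribution was developed for spin glasses in [4]. The earlier two-parameter version had been found to be inexact in a solvable toy model [5]. Coolen and Saad [2] worked out the theory for learning, identified closure as an assumption, and tested its predictions. We know of no earlier proof of the non-Hebbian statements in Theorems 1 and 2, and of no earlier derivation of (3).

Exact descriptions in terms of two-time kernels were derived in [6]. They have been proved for gradient flows and stochastic gradient methods in [7, 8, 9]. These results give one exact description, but they do not rule out a smaller one or evaluate sub-shell averages. For fresh examples, finite closure is proved in [10].

The state evolution result of section 2 is taken from [11], and rests on the Gaussian conditioning method of Bolthausen and of Bayati and Montanari [12]. Our chains are analogues of the path diagrams in tree expansions of iterative algorithms, such as [13]. The use of the Borsuk–Ulam theorem follows the theory of continuous nonlinear widths [14].

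Comparing a true distribution with a maximum-entropy one is the idea behind Yau's relative entropy method [15]. Item III of the appendix is a one-dimensional form of the argument behind the HWI inequality of Otto and Villani [16]. Item IV reflects Gigli's description of Wasserstein tangent spaces [17]. The equation for $D$ is Stein's [18].

## A Appendix: Auxiliary Estimates

**I: Gaussian estimates on cells.** Draw $w\sim\gamma$ independently of $A$ and $b$. Conditionally on $w,b,u,y$, the vectors $\chi,f,D$ are fixed and $\Sigma$ is a Wishart matrix with $N-2$ degrees of freedom. Up to vanishing terms,
$$\mathbb E\Sigma=1,\qquad \mathbb E[\Sigma D\Sigma]=D+\alpha\langle D\rangle .$$
So the forms in (12) and (13) have vanishing conditional means.

Divide these forms by the norms on their right-hand sides. The operator norm of $A$ is at most $C$ outside an event of probability $e^{-N}$. Where this bound holds, the normalised forms are $CN^{-1/2}$-Lipschitz in the standard Gaussian entries. A deviation $x\in(0,1]$ thus has probability at most $e^{-cNx^2}$ for large $N$.

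By Markov's inequality and the Borel–Cantelli lemma, almost surely the exceptional $w$ eventually have $\gamma$-measure at most $e^{-cNx^2/2}$. They are negligible in a cell of rate less than $cx^2/2$. Diagonalising over $\mathcal D$ and rational $x$ gives (12) and (13). The bound on (9) gives the same estimates under $\pi_t$.

Given $w$ and $b$, the pairs $(u_\mu,y_\mu)$ are independent Gaussians with a covariance fixed by $(Q,R)$. After standardising them, Sanov's theorem and the same Markov argument give
$$I(Q,R,P)\ge\alpha\,\mathrm{KL}\Big(P\,\Big\|\,\mathcal N\Big(0,\begin{pmatrix}Q&R\\R&1\end{pmatrix}\Big)\Big)\qquad\text{for }Q>R^2.$$
In particular $P$ is absolutely continuous when $I$ is small.

**II: A uniform trace formula.** Almost surely, and uniformly over diagonal matrices $D,F$ with entries in $[-1,1]$,
$$N^{-1}\operatorname{tr}(DAA^TFAA^T)-\alpha\langle DF\rangle-\alpha^2\langle D\rangle\langle F\rangle\to0 .$$
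The mean is given by the Wishart formula in item I. Where $A$ has bounded operator norm, the normalised trace is $C/N$-Lipschitz in the standard Gaussian entries. On that event, a deviation $x$ has probability at most $2e^{-cN^2x^2}$. By bilinearity, a union bound over the $4^p$ choices with entries $\pm1$ suffices.

**III: Monotone maps.** Let $P$ be absolutely continuous with finite second moments. Let $T(u,y)\in L^2(P)$ be non-decreasing in $u$, with almost-everywhere derivative $T'$. Then there are $\chi_j\in C_c^\infty$ with
$$\chi_j\to T-u\ \text{ in }L^2(P),\qquad \liminf_j\int\chi_j'\,dP\ge\int T'\,dP-1 . \tag{23}$$

To see this, first truncate $T$ to $[-L,L]$ and mollify it in both variables. The distributional $u$-derivative is a positive measure that dominates the almost-everywhere derivative, so Fatou's lemma gives the required lower bound. Then subtract $u$ and apply a cutoff whose derivative tends uniformly to zero. Finally let $L\to\infty$.

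Now suppose that $T$ transports $P$ to $P_t$ at fixed $y$, and let $\hat T$ be the inverse monotone transport. Apply (23) to $\hat T$ and $P_t$, and use (11):
$$\int\hat T'\,dP_t-1\le C\|\hat T-u\|_{L^2(P_t)}=C\|T-u\|_{L^2(P)} .$$
Both measures are absolutely continuous, so $T'\cdot(\hat T'\circ T)=1$ holds $P$-almost everywhere. Since $1/x\ge2-x$ for $x>0$,
$$\int T'\,dP-1\ge-C\|T-u\|_{L^2(P)}.$$
With (23), this supplies the functions used in Lemma 4.

**IV: Centred displacements.** Let $u$ have a density and a finite second moment, and let $\xi\in L^2$ satisfy $\mathbb E[\xi|u]=0$. Then the quadratic Wasserstein distance $W_2$ between the laws of $u+s\xi$ and $u$ is $o(s)$.

By approximation in $L^2$ we may assume that $\xi$ is bounded. The monotone coupling moves no point by more than $|s|\sup|\xi|$. Hence $W_2^2\le|s|\sup|\xi|\cdot W_1$, and it suffices to show that $W_1=o(s)$.

Round $\xi$ to a finitely valued $\hat\xi$ with $|\xi-\hat\xi|\le\epsilon$. Translations are continuous in $L^1$. Uniformly over smooth $F$ with $|F'|\le1$, we therefore have
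$$\mathbb E[F(u+s\hat\xi)-F(u)]=s\,\mathbb E[\hat\xi F'(u)]+o(s),\qquad |\mathbb E[\hat\xi F'(u)]|\le\epsilon .$$
Thus $W_1\le2\epsilon|s|+o(s)$, and $\epsilon$ is arbitrary. The version conditional on $y$, used in Lemma 5, follows by dominated convergence.
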